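# Equivalent kernels and Gaussian limits for minimum cross-entropy distributions on Wasserstein balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in dimension at least three, the density of minimum cross-entropy in a Wasserstein ball around an empirical measure is asymptotically a kernel estimator. The kernel is of Matérn type, and its shape is given by the effective conductivity of a random weighted Voronoi diagram. In dimension three we obtain a Gaussian limit and the exact asymptotic risk. This includes the maximum likelihood estimator over log-Lipschitz densities.

## 1. Introduction

The minimum cross-entropy principle changes a prior as little as the available information allows. Vargas and Velasco [VV] turned it into a density estimator. Given a prior $p$ and a sample $X_1,\dots,X_N$ with empirical measure $\mu$, they take
$$q^*(\delta)=\operatorname{argmin}\{H(q,p):\ \mathcal W(q,\mu)\le\delta\},$$
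where $H(q,p)=\int q\log(q/p)$ and $\mathcal W$ is the Wasserstein distance of order one. Building on [CBM], they show that the minimizer has the form
$$q_v(x)=p(x)\exp\Big(v\max_i\,(\lambda_i-|x-X_i|)\Big),$$
and they give an algorithm for the weights $\lambda_i$. The choice of radius is left to the user, who then faces two questions:

1. How does the procedure smooth the data, and what part of the prior survives?
2. What is the distribution of its error?

We answer both on the flat torus $K=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, for an i.i.d. sample with density $f$.

We index the estimators by the Lagrange multiplier $v$. Thus $q_v$ minimizes $H(q,p)+v\mathcal W(q,\mu)$, and $q_v=q^*(\delta)$ for $\delta=\mathcal W(q_v,\mu)$. By the duality of Dupuis and Mao [DM], $q_v$ is also the maximum likelihood estimator over the densities $q$ for which $\log(q/p)$ is $v$-Lipschitz.

Put $g=\log(f/p)$. We allow $f$, $p$ and the deterministic number $v$ to depend on $N$, subject to the following assumption.

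**(A)** For some $L,\varepsilon>0$, the functions $\log f$ and $\log p$ are $L$-Lipschitz and $L^{-1}\le v\le N^{1/d-\varepsilon}$. Moreover $v^{-1}\nabla g$ converges in $L^\infty$ to a continuous field $\xi$ with $|\xi|<1$.

The last condition holds with $\xi=0$ whenever $v\to\infty$. It also holds for fixed $C^1$ densities and fixed $v>\operatorname{Lip}g$. The role of a bandwidth will be played by
$$h=(vN^{1/d})^{-1/2}.$$

**Theorem 1.1.** *There are positive definite matrices $\kappa(\xi)$, depending only on $d$ and on a vector $\xi$ with $|\xi|<1$, with the following property. Assume (A) and fix $x_0\in K$. Let $k$ be the integrable solution on $\mathbb R^d$ of*
$$k-f(x_0)^{-1/d}\operatorname{div}\big(\kappa(\xi(x_0))\nabla k\big)=\delta_0,$$
*let $k_h$ be the periodization of $h^{-d}k(\cdot/h)$, and define $\Delta$ by*
$$q_v=f+k_h*(\mu-f)+f(x_0)\,(k_h*g-g)+\Delta. \tag{1.1}$$

1. *For every bounded measurable $\varphi$ with compact support, $\int\varphi(z)\Delta(x_0+hz)\,dz$ has mean $o(h)$ and variance $o\big(1/(Nh^d)\big)$.*
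2. *If $d=3$, then for every ball $B$,*
$$\int_B|\mathbb E\Delta(x_0+hz)|^2dz=o(h^2),\qquad \int_B\operatorname{Var}\Delta(x_0+hz)\,dz=o\Big(\frac1{Nh^3}\Big).$$

So the maximum of $N$ cones that defines $q_v$ behaves like a sum of $N$ kernels. To the same precision, the main part of (1.1) equals $p\cdot k_h*(\mu/p)$, the estimator of Hjort and Glad [HG] with start $p$.

**Theorem 1.2.** *Let $d=3$ and let $f,p$ be fixed positive $C^2$ densities. Suppose that $v\le N^{1/3-\varepsilon}$ and $v\to v_\infty\in(\operatorname{Lip}g,\infty]$. Write $\kappa_x=\kappa(\nabla g(x)/v_\infty)$.*

1. *For every $x_0$ and every ball $B$, the field $\sqrt{Nh^3}\,(q_v-f)(x_0+hz)$ converges in law in $L^2(B)$ to the centered Gaussian field with covariance*
$$\frac{f(x_0)^{3/2}}{8\pi\sqrt{\det\kappa_{x_0}}}\exp\Big(-f(x_0)^{1/6}\,\big|\kappa_{x_0}^{-1/2}(z-z')\big|\Big).$$
2. *The risk satisfies*
$$Nh^3\,\mathbb E\|q_v-f\|_{L^2(K)}^2\longrightarrow\frac1{8\pi}\int_K\frac{f(x)^{3/2}}{\sqrt{\det\kappa_x}}\,dx.$$

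For fixed $v$ we have $Nh^3=v^{-3/2}N^{1/2}$. The log-Lipschitz maximum likelihood estimator in three dimensions is therefore asymptotically Gaussian at rate $N^{-1/4}$, with no asymptotic bias.

For $d\ge3$ the Lipschitz class has a divergent entropy integral, the situation studied by Birgé and Massart [BM]. The closest statistical results concern regression and give orders of magnitude. For Lipschitz least squares, Peng [P] obtains the worst-case sup-norm rate $N^{-1/(2d)}$. Wang [Wa] obtains the worst-case squared risk $N^{-1/d}$, the order of the risk at an extremal linear function, and a pointwise variance bound $O(N^{-2/(d+2)})$; see also [KPR]. We know of no earlier limit law or exact constant for a Lipschitz-constrained estimator in these dimensions.

Equivalent kernels go back to Silverman's work [S] on smoothing splines, where the differential operator comes from a quadratic penalty. Here it is produced by the randomness of the sample. For quadratic transport cost, Gaussian limits of the displacement are due to Goldman and Huesmann [GH], and Feng [Fe] studies the fluctuations of the cost through a random walk on the cells.

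In Section 2 we express the influence of one observation through an electrical network on the Voronoi cells. Section 3 shows that the cells are small, and Section 4 homogenizes the network. The theorems are proved in Section 5 and applied in Section 6.

## 2. Preliminaries on weighted Voronoi diagrams and Poisson samples

We dilate $K$ by $M=N^{1/d}$ to obtain $\mathbb T=\mathbb R^d/M\mathbb Z^d$, and we give each observation mass one. Until Section 6, $f,p,g$ denote the dilated functions $f(\cdot/M)$ and so on. Put
$$\ell=Mh,\qquad \tau=\ell^{-2}=v/M,\qquad U=g/\tau.$$
Then $\ell^d=Nh^d$.

Let $\nu=\sum m_i\delta_{x_i}$, with distinct points and positive masses. For weights $\lambda$ put
$$u_\lambda=\max_i(\lambda_i-|x-x_i|),\qquad q_\lambda=pe^{\tau u_\lambda}=fe^{\tau(u_\lambda-U)}.$$
Let $V_i$ be the cell where $i$ attains the maximum, and let $F_{ij}=V_i\cap V_j$ have area $|F_{ij}|$. With $e_i=\nabla|x-x_i|$, define the conductances
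$$c_{ij}=\int_{F_{ij}}\frac{q_\lambda}{|e_i-e_j|}\,d\mathcal H^{d-1}.$$

Part (2) of the next lemma is the analogue for the distance cost of the Hessian formula in [KMT]. The function $\sigma$ in part (3) is the transport density of [EG].

**Lemma 2.1.** *There is a unique $\lambda$ with $\int_{V_i}q_\lambda=m_i$ for all $i$. The corresponding functions $u$ and $q$ have these properties.*

1. *Among densities $\tilde q$ of mass $\nu(\mathbb T)$, $q$ is the unique minimizer of $H(\tilde q,p)+\tau\mathcal W(\tilde q,\nu)$. It is also the unique maximizer of $\int\log\tilde q\,d\nu$ subject to $\operatorname{Lip}\log(\tilde q/p)\le\tau$.*

2. *For every index $o$, the derivative $\Pi_o=\partial q/\partial m_o$ equals $\tau qw_i$ on $V_i$, where*
$$\tau m_iw_i+\sum_jc_{ij}(w_i-w_j)=1_{\{i=o\}}. \tag{2.1}$$
*One has $\Pi_o\ge0$, $\int\Pi_o=1$ and $\sum_om_o\Pi_o=q$. If $p,\tau$ depend smoothly on $t$, and $\gamma=\partial_t\log q_\lambda$ at fixed $\lambda$, then*
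$$\frac{dq}{dt}=\gamma q-\sum_o\Big(\int_{V_o}\gamma q\Big)\Pi_o. \tag{2.2}$$

3. *There is $\sigma\ge0$ with $\int_{V_i}\sigma\le m_i\operatorname{diam}V_i$ such that $\mathbf j=\sigma\nabla u$ satisfies $\int\psi\,d(\nu-q)=\int\mathbf j\cdot\nabla\psi$ for all Lipschitz $\psi$.*

4. *Suppose that $q$ lies between positive constants and all cells have diameter less than $M/10$. Then*
$$\sum_j\frac{|F_{ij}|^2}{c_{ij}}\le Cm_i^{1-1/d},\qquad c_{ij}|x_i-x_j|\le C\operatorname{diam}(V_i\cup V_j)^d,\qquad |V_i\cap\{\sigma\le t\}|\le Ct\,m_i^{1-1/d}.$$

*Proof.* Lift the diagram periodically to $\mathbb R^d$. If all cells have positive volume, then $|\lambda_i-\lambda_j|<|x_i-x_j|$, since otherwise one cell lies in a half-line. In polar coordinates $x_i+r\theta$, the surface separating $i$ from $j$ is
$$\frac1r=2\,\frac{\theta\cdot(x_j-x_i)-(\lambda_i-\lambda_j)}{|x_j-x_i|^2-(\lambda_i-\lambda_j)^2}.$$
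Thus $V_i=\{r\le r_i(\theta)\}$, where $1/r_i$ is a maximum of finitely many affine functions. Different $j$ give different affine functions, so ties occur on a null set of directions. By dominated convergence, $c_{ij}$ is continuous in the points, the weights and the density.

The coarea formula gives $\partial_{\lambda_j}\int_{V_i}q_\lambda=-c_{ij}$ for $j\ne i$. Adding $t$ to all weights multiplies $q_\lambda$ by $e^{\tau t}$. So the Jacobian of the cell masses is the symmetric positive definite matrix in (2.1).

The concave function $\sum m_i\lambda_i-\tau^{-1}\int q_\lambda$ tends to $-\infty$ at infinity and has partial derivatives $m_i-\int_{V_i}q_\lambda$. It is strictly concave near any maximizer. This gives existence and uniqueness.

(1) Sending $V_i$ to $x_i$ shows that $\mathcal W(q,\nu)=\int u\,d(\nu-q)$. For any $\tilde q$,
$$H(\tilde q,p)+\tau\mathcal W(\tilde q,\nu)\ge H(\tilde q,q)+\tau\int u\,d\nu,$$
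with equality at $\tilde q=q$. If $\tilde q=pe^{\tau\psi}$ and $\psi$ is 1-Lipschitz, then $\int(\psi-u)\,d\nu\le\int(\psi-u)q=-H(q,\tilde q)/\tau$.

(2) The derivative formulas follow from the implicit function theorem. The minimum principle gives $w\ge0$. Summing (2.1) over $i$ gives $\int\Pi_o=1$. The constant $1/\tau$ solves (2.1) with right side $m_i$, which gives $\sum m_o\Pi_o=q$.

(3) Take $\sigma(x_i+r\theta)=r^{1-d}\int_r^{r_i(\theta)}q(x_i+s\theta)s^{d-1}ds$ and integrate along rays.

(4) The outer normal $n$ of $V_i$ satisfies $e_i\cdot n=|e_i-e_j|/2$ on $F_{ij}$. By the divergence theorem,
$$\sum_j\int_{F_{ij}}|e_i-e_j|=2(d-1)\int_{V_i}\frac{dx}{|x-x_i|}\le C|V_i|^{1-1/d}.$$
Cauchy–Schwarz on each face gives the first bound.

Let $r,r'$ be the distances to $x_i,x_j$, and let $s$ be the distance to the line through them. The volume element is $C_d\,rr's^{d-3}|x_i-x_j|^{-1}dr\,dr'$. Since $d\ge3$, the coarea formula for $r-r'$ gives the second bound.

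The third follows from $\sigma\ge c(r_i(\theta)-r)$ and $\int r_i^{d-1}d\theta\le C|V_i|^{1-1/d}$. ∎

By compactness and uniqueness, $q$ is continuous as one mass decreases to zero. We set $q=0$ when $\nu=0$. Part (2) then shows that $q$ is increasing in $\nu$.

We first work with a Poisson process $\mathcal P$ of intensity $f$. Write $D_yF=F(\mathcal P+\delta_y)-F(\mathcal P)$. For functionals of polynomial growth in $\mathcal P(\mathbb T)$ we use the Mecke formula, the Poincaré inequality and the perturbation formula [LP, Chapters 4, 18, 19]:
$$\mathbb E\sum_{y\in\mathcal P}F(y,\mathcal P)=\int\mathbb EF(y,\mathcal P+\delta_y)f\,dy,\qquad \operatorname{Var}F\le\int\mathbb E(D_yF)^2f\,dy,\qquad \frac d{dt}\mathbb E_{f_t}F=\int\partial_tf_t\;\mathbb E_{f_t}D_yF\,dy.$$
We also use Wu's inequality [Wu]: if $|D_yF|\le b\,1_\Omega(y)$, then
$$\mathbb P(|F-\mathbb EF|>bt)\le2\exp\Big(-\frac t2\log\Big(1+\frac t{\int_\Omega f}\Big)\Big). \tag{2.3}$$

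Call a sequence of data $(M,\tau,f,U)$ *admissible* if $M\to\infty$ and
$$M^c\le\ell\le C\sqrt M,\qquad|\log f|\le C,\qquad|\nabla\log f|\le C/M,\qquad\|\nabla U-\xi(\cdot/M)\|_\infty\to0,$$
for some continuous $\xi$ with $|\xi|<1$. No normalization of $f$ is required. Assumption (A) gives an admissible sequence. Arbitrary translates of an admissible sequence have admissible subsequences, so estimates proved at the origin are uniform in the base point. For large $M$ the function $\log q$ is 1-Lipschitz, so
$$\|q\|_\infty\le C\nu(\mathbb T). \tag{2.4}$$

## 3. Bounding the size of the cells

In this section $\nu=\mathcal P+m\delta_y$ with $m\in[0,1]$, and $\beta=1/(10d^2)$.

We descend from large to small scales, as in the regularity theory of [AS]. For transport costs of exponent at least two, such a descent is carried out in [GKT] by harmonic approximation. For the distance cost we instead compare $u$ with its own translates.

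**Proposition 3.1.** *For an admissible sequence there are numbers $s_0\to0$, and events $\mathcal G$ and variables $\mathcal R(x)\ge1$ determined by $\mathcal P$, such that $\mathbb P(\mathcal G^c)=O(M^{-n})$ and $\sup_x\mathbb E\mathcal R(x)^n=O(1)$ for every $n$. On $\mathcal G$, for all $x,y,m$:*

1. *$|u-U|\le C\ell\log M$, and hence $|q-f|\le C\ell^{-1}\log M$.*
2. *If $\mathcal R(x)\le A\le\ell$ and $|z|\le A^{1+\beta}$, then*
$$|u(x+z)-u(x)-\xi(x/M)\cdot z|\le(s_0+CA^{-\beta/4})|z|+CA.$$
3. *The cells meeting $B(x,1)$ and their neighbors lie in $B(x,C\mathcal R(x))$, and $\mathcal R(x)\le\ell^{1/10}$.*

*Proof.* Call a cube $Q$ of side $r\ge\Lambda$ *$\Lambda$-regular* if $|\mathcal P(Q')-\int_{Q'}f|\le\Lambda|Q'|^{1/2}$ for all its dyadic subcubes $Q'$ of side at least $\Lambda$. By (2.3), this fails with probability at most $Cr^de^{-c\Lambda^2}$. On a regular cube, telescoping the dyadic averages of a Lipschitz function $\psi$ gives
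$$\Big|\int_Q\psi\,d(\nu-f)\Big|\le C\Lambda|Q|\big(\operatorname{Lip}_Q\psi+r^{-d/2}\sup_Q|\psi|\big). \tag{3.1}$$
Here we used that $s^{1-d/2}$ is summable over dyadic $s\ge1$.

**Step 1: the top scale.** Partition $\mathbb T$ into cubes of side comparable to $\ell$, and require all of them to be $\log M$-regular. Let $\psi=e^{\pm(u-U)/\ell}$. Since $\mathbf j\cdot\nabla(u-U)\ge0$, we have $\pm\int\psi\,d(\nu-q)\ge0$. Thus (3.1) gives
$$\pm\int\psi\,(q-f)\le C\frac{\log M}\ell\int\psi.$$
Suppose that $T=\max\pm(u-U)$ exceeds $C'\ell\log M$, with $C'$ large. The set where $\pm(u-U)<T/2$ carries a fraction at most $1/M$ of $\int\psi$. Off this set, $\pm(q-f)\ge cC'\ell^{-1}\log M$. On it, $\pm(q-f)\ge-C$; for the minus sign this uses the bound first proved for the plus sign. This contradiction proves (1).

**Step 2: the induction.** Take the origin as base point and put
$$\xi_0=\xi(0),\qquad \hat u=u-\xi_0\cdot x,\qquad 4\vartheta=1-\max|\xi|.$$
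Adding one constant to both $u$ and $U$, assume that $u(0)=0$. Let $s_0\to0$ bound $|\nabla U-\xi(x/M)|$ on $B(x,M^{3/4})$, for all $x$. Consider the property
$$P(A,s):\qquad|\hat u(x)-\hat u(x')|\le s|x-x'|+A\quad\text{for }x,x'\in B_R,\quad R=A^{1+\beta}.$$
By Step 1, $P(A_0,s_0)$ holds with $A_0=C\ell\log M$.

Let $A_*$ be a large constant, let $A_*\le A\le A_0$, and let $s\in[s_0,3\vartheta]$ be deterministic. We claim that, outside an event of probability $Ce^{-c\log^2A}$ determined by $\mathcal P$,
$$P(A,s)\ \Longrightarrow\ P(A/2,s'),\qquad s'=s+A^{-\beta/4}. \tag{3.2}$$
In the rest of the proof, $\lesssim$ hides constants and powers of $\log A$. Since $A\le A_0$ and $\log M\le C\log A_0$, we have $|q-f|\lesssim1/A$ and $A^2\lesssim M$.

**Step 3: the size of $\sigma$.** Assume $P(A,s)$. Along a ray of a cell, $u$ changes at unit speed, while $|\xi_0|+s\le1-\vartheta$. Hence cells meeting $B_{0.9R}$ have diameter at most $2A/\vartheta$. In particular at most $CA^d$ cells meet any ball of radius $A$ in $B_{0.9R}$.

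Put $\chi(x)=\hat u(x)-\inf_{x'\in B_R}(\hat u(x')+s|x-x'|)$. On $B_R$ we have $0\le\chi\le A$, the function $\hat u-\chi$ is $s$-Lipschitz, and $\mathbf j\cdot\nabla\chi\ge\vartheta\sigma$.

Require all cubes of side $A\log^2A$ with integer centers in $B_R$ to be $\log A$-regular. For $x\in B_{0.8R}$ let $\eta=(e^{-\vartheta|\cdot-x|/(2A)}-1/A)_+$. Lemma 2.1(3) gives
$$\vartheta\int\eta\sigma\le\int\eta\chi\,d(\nu-q)+\frac\vartheta2\int_{\{\eta>0\}}\Big(\eta+\frac1A\Big)\sigma.$$
The first term is $\lesssim A^d$, by (3.1) and $|q-f|\lesssim1/A$. The diameter bound gives $\int_{\{\eta>0\}}\sigma\lesssim A^{d+1}$. Therefore
$$\int_{B(x,A)}\sigma\lesssim A^d\qquad(x\in B_{0.8R}). \tag{3.3}$$

**Step 4: concentration.** Suppose that $P(A/2,s')$ fails. Then there are integer points $x_1,x_1+z\in B_{R/2}$ with
$$\hat u(x_1+z)-\hat u(x_1)>s'|z|+A/2-C.$$
A prime on a function or a measure will denote translation, as in $u'=u(\cdot+z)$. Put $\Omega=B(x_1,R/4)$, $a=A/\log^2A$ and $b=A^{1-(d+2)\beta}$.

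The 1-Lipschitz functions on $B_R$ vanishing at $0$ have a $b$-net, in the uniform norm, of cardinality at most $\exp(C(R/b)^d)\le\exp(CA^{1/5})$. Choose $\phi$ in this net with $|u-\phi|\le b$. On $\Omega$ define
$$W=\phi'-\phi-\xi_0\cdot z-s'|z|-\frac A4-8A^{-\beta}|x-x_1|,\qquad \omega=(e^{W/a}-1)_+,\qquad\Theta=\int_0^{W_+}(e^{t/a}-1)\,dt.$$
Then $\nabla\Theta=\omega\nabla W$ and $0\le\Theta\le a\omega$. By $P(A,s)$, both functions vanish outside $B(x_1,R/8)$.

Put $I=\int\omega$. The function $W$ is 3-Lipschitz and $W(x_1)\ge A/5$, so $\sup\omega\ge R^d$ and $I\ge ca^d\sup\omega$. Moreover $\omega+1$ varies by a bounded factor on cubes of side $a$. Step 3 and Lemma 2.1(4) now give
$$\int_\Omega(\omega+1)(\sigma+\sigma')\lesssim I,\qquad\int_{\{\sigma\le t\}}\omega\lesssim tI. \tag{3.4}$$

For $\tilde\phi\in\{\phi,\phi'\}$ let
$$\mathcal F(\tilde\phi)=\max\Big\{\int_\Omega\omega\,(\psi-\tilde\phi)\,d(\mathcal P-f):\ \operatorname{Lip}_\Omega\psi\le1,\ |\psi-\tilde\phi|\le b\Big\}.$$
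Define $\mathcal F'(\tilde\phi)$ in the same way, with $\mathcal P'-f'$ in place of $\mathcal P-f$.

For fixed $(x_1,z,\phi)$, consider these four variables together with $\int\Theta\,d(\mathcal P-f)$ and $\int\Theta\,d(\mathcal P'-f')$. Each changes by at most $A\sup\omega$ when a point is added. Apply (2.3) with $t=R^{d/2}A^{1/4}$, and take a union bound over $(x_1,z,\phi)$. Outside an event of probability $Ce^{-c\sqrt A}$, all six differ from their means by at most
$$A^{5/4}R^{d/2}\sup\omega\lesssim A^{5/4-d/2+\beta d/2}I\le A^{-\beta}I.$$
The last inequality uses $d\ge3$. Coupling Poisson processes of intensities $f$ and $f'$ gives
$$|\mathbb E\mathcal F(\tilde\phi)-\mathbb E\mathcal F'(\tilde\phi)|\le Cb\,\frac{R^{d+1}}M\sup\omega\lesssim A^{-\beta}I.$$

**Step 5: comparison with the translate.** Let $\psi$ attain $\mathcal F(\phi')$, and put $\zeta=(u-\phi)-(\psi-\phi')$. Then $|\zeta|\le2b$ and $\nabla(u-\psi)=\nabla\zeta-\nabla W+O(A^{-\beta})$. Hence
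$$\omega\nabla(u-\psi)=\nabla(\omega\zeta-\Theta)+O\big((A^{-\beta}+b/a)(\omega+1)\big).$$
Write $E$ for any quantity with $|E|\lesssim A^{-\beta}I$. The atom $m\delta_y$ and the integral $\int\omega\zeta(q-f)$ contribute only such terms. By Lemma 2.1(3), (3.4) and Step 4,
$$\int\omega\,\mathbf j\cdot\nabla(u-\psi)\le\mathcal F(\phi)-\mathcal F(\phi')+\int\Theta\,(q-f)+E.$$
If $\psi^*$ attains $\mathcal F'(\phi)$, the same computation gives
$$0\le\int\omega\,\mathbf j'\cdot\nabla(u'-\psi^*)\le\mathcal F'(\phi')-\mathcal F'(\phi)-\int\Theta\,(q'-f')+E.$$

Add the two inequalities. By Step 4, the four maxima cancel up to $E$. Where $W>0$ we have $u'-u\ge\xi_0\cdot z+s'|z|\ge U'-U$, so $q'/f'\ge q/f$. On that set,
$$(q-f)-(q'-f')\le(f-f')(q/f-1)\lesssim\frac R{MA}.$$
Since $\Theta\le a\omega$, the two integrals of $\Theta$ add up to at most $E$. As $|\nabla\psi|\le1=|\nabla u|$, we conclude that
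$$\int\omega\sigma|\nabla(u-\psi)|^2\le2\int\omega\,\mathbf j\cdot\nabla(u-\psi)\lesssim A^{-\beta}I.$$
Splitting at $\sigma=A^{-\beta/3}$ and using (3.4), we obtain
$$\int_\Omega(\omega+1)|\nabla(u-\psi)|\lesssim A^{-\beta/3}I.$$

Let $W^*=W-\zeta-2b$ and $\omega^*=(e^{W^*/a}-1)_+$. Then $W-4b\le W^*\le W$ and $|\nabla W^*|\le|\nabla(u-\psi)|+8A^{-\beta}$. So $\int\omega^*\ge I/2$ and $\int|\nabla\omega^*|\lesssim A^{-1-\beta/3}I$. On the support of $\omega^*$ we have $\chi'-\chi\ge(s'-s)|z|$. Moving the translation onto $\omega^*$ gives
$$\tfrac12A^{-\beta/4}|z|I\le\int\omega^*(\chi'-\chi)\le A|z|\int|\nabla\omega^*|\lesssim A^{-\beta/3}|z|I.$$
This is impossible when $A_*$ is large, which proves (3.2).

**Step 6: iteration.** Apply (3.2) along $A=2^{-n}A_0$. The slopes stay below $s_0+CA^{-\beta/4}\le3\vartheta$. Let $\mathcal R$ be the first scale at which an exceptional event occurs or $A<2A_*$. Then $\mathbb P(\mathcal R>A)\le Ce^{-c\log^2A}$.

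Do this at every point of a 1-net of $\mathbb T$, and define $\mathcal R(x)$ from a nearest net point. Let $\mathcal G$ be the event of Step 1 intersected with $\{\sup\mathcal R\le\ell^{1/10}\}$. Statement (2) follows, and (3) follows from the beginning of Step 3. ∎

Put $\mathcal D_i=1+\sum_jc_{ij}|x_i-x_j|^2$. Proposition 3.1 and Lemma 2.1 give, uniformly in $x,y,m$ and for every $n$,
$$\mathbb E\,1_{\mathcal G}\sum_{x_i\in B(x,1)}\mathcal D_i^{\,n}\le C_n,\qquad\mathbb E\int_{B(x,1)}\sigma\le C. \tag{3.5}$$

## 4. Computing the influence of one observation

We consider an admissible sequence with $f(0)\to\varrho$, and we write $\xi_0=\xi(0)$. Every $\varrho>0$ and every $|\xi_0|<1$ occur in this way. Let $Y$ be uniform on $B_{T\ell}$ and independent of $\mathcal P$, where $T$ is fixed.

### 4.1. The limiting diagram and its conductivity

**Lemma 4.1.** *Seen from $Y$, the pair $(\nu,u-u(Y))$ converges locally in law, together with its cells and conductances, to a pair $(\mathcal P_\infty,u_\infty)$. Here $\mathcal P_\infty$ is a Poisson process of intensity $\varrho$ on $\mathbb R^d$. Up to an additive constant, $u_\infty$ is a translation-equivariant function of $\mathcal P_\infty$, determined by $\varrho$ and $\xi_0$.*

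*Proof.* The pairs are tight because $u$ is 1-Lipschitz. Every limit is stationary modulo constants, because $\ell\to\infty$.

By Proposition 3.1, $u_\infty$ is a maximum of cones centered at the points of $\mathcal P_\infty$. Its cells have volume $1/\varrho$, their sizes have all moments as in part (3), and $u_\infty(x)=\xi_0\cdot x+o(|x|)$. The conductances converge by the continuity shown in Lemma 2.1.

Let $u^1,u^2$ be two stationary solutions with these properties, coupled to be conditionally independent given $\mathcal P_\infty$. Then $\mathbf j^1-\mathbf j^2$ is divergence free, and $w=u^1-u^2$ is $o(|x|)$. For a smooth cutoff $\eta_r=\eta(\cdot/r)$,
$$\frac12\int\eta_r(\sigma^1+\sigma^2)|\nabla w|^2=-\int w\,(\mathbf j^1-\mathbf j^2)\cdot\nabla\eta_r=o(r^d).$$
Since $\sigma^1>0$ almost everywhere, the ergodic theorem gives $\nabla w=0$. This proves that the limit is unique and is a function of $\mathcal P_\infty$. ∎

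We now use the corrector method; see [Fa] for its form on point processes. A *field* is a random function $G$ on $\mathcal P_\infty$, defined modulo constants and jointly stationary with $\mathcal P_\infty$. It may involve additional randomness. We also view $G$ as constant on each cell, so that $\nabla G$ is a measure on the faces.

The *spatial density* of a stationary measure is the almost sure limit of its averages over large balls. Let $[G,G']$ be the spatial density of
$$\frac12\sum_{i,j}c_{ij}(G_i-G_j)(G'_i-G'_j)\,\delta_{x_i}.$$
We consider fields of finite energy $\mathbb E[G,G]$. By Lemma 2.1(4), the spatial density of $|\nabla G|$ is at most $C[G,G]^{1/2}$. The *slope* of $G$ is the spatial density of $\nabla G$. We call $G$ *harmonic* if $\sum_jc_{ij}(G_i-G_j)=0$ for all $i$.

For $e\in\mathbb R^d$, the field $x^e_i=e\cdot x_i$ has finite energy and slope $e$. The finite-energy fields that are functions of $\mathcal P_\infty$ form a Hilbert space, since the graph of cells is connected. On this space the slope is continuous, and it is deterministic by ergodicity. Let $\chi^e$ be the element of least energy with slope $e$. It is linear in $e$.

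The field $\chi^e$ is harmonic. Indeed, it is orthogonal to the bounded field $\operatorname{sign}\big(\sum_jc_{ij}(\chi_i^e-\chi_j^e)\big)1_{\{\sum_jc_{ij}\le n\}}$ for every $n$. Define
$$e\cdot\kappa_\varrho\,e'=[\chi^e,\chi^{e'}].$$
This matrix is finite, and it is positive definite because $|e|^2\le C[\chi^e,\chi^e]$. By the uniqueness in Lemma 4.1, dilations and orthogonal maps $O$ give
$$\kappa_\varrho=\varrho^{1-1/d}\kappa(\xi_0),\qquad\kappa(O\xi_0)=O\kappa(\xi_0)O^{\mathsf T}.$$
This defines the matrices in Theorem 1.1. In particular $\kappa(0)$ is a multiple $\kappa_0$ of the identity.

**Lemma 4.2.** *If $G$ is harmonic, with finite energy and slope $\zeta$, then $[G,x^e]=e\cdot\kappa_\varrho\zeta$ almost surely.*

*Proof.* We first show that $[G,G']=0$ whenever $G$ is harmonic and $G'$ has slope zero.

Almost surely, the functions $G'(r\,\cdot)/r$ have bounded variation on $B_2$, and their gradients tend weakly to zero. By compactness in $BV$, there are constants $b_r$ with $\int_{B_{2r}}|G'-b_r|=o(r^{d+1})$. Fix $t>0$, and let $G''$ be $G'-b_r$ truncated at $\pm tr$. The truncation affects only $o(r^d)$ points of $B_{3r/2}$.

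Test the equation for $G$ with $\eta(x_i/r)G''_i$, where $\eta\in C_c^\infty(B_1)$ has integral one. The edges involved have length $o(r)$, by the moment bounds. The terms containing differences of $\eta$ add up to $O(tr^d)$. In the other terms, replacing differences of $G''$ by those of $G'$ costs $o(r^d)$, because the stationary weights $\sum_jc_{ij}|G_i-G_j||G'_i-G'_j|$ are integrable. Hence $[G,G']=O(t)$, and $t$ is arbitrary.

Applying this twice gives $[G,x^e]=[G,\chi^e]=[\chi^\zeta,\chi^e]$. ∎

### 4.2. Convergence of the influence function

Let $\nu=\mathcal P+m\delta_0$ with $0<m\le1$, and let $o$ be the index of the added atom. Define
$$\hat\Pi(z)=\ell^d\,\Pi_o(\ell z)\,1_{\mathcal G}$$
on the centered fundamental cube of $\mathbb T/\ell$, and extend it by zero. Let $k$ be the kernel associated with $(\varrho,\xi_0)$. Write $\|F\|_n$ for the norm of $(1+|z|)^nF$ in $L^2$ if $d=3$, and in $L^1$ if $d\ge4$.

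**Proposition 4.3.** *For every $n$ we have $(\mathbb E\|\hat\Pi\|_n^2)^{1/2}\le C_nm^{-1+1/d}$. For fixed $m$ we have $\mathbb E\|\hat\Pi-k\|_n^2\to0$.*

*Proof.* We work on $\mathcal G$. Put $\rho_i=\ell^{d-2}w_i$ and $z_i=x_i/\ell$, so that $\hat\Pi=q\rho_i$ on $V_i/\ell$. Equation (2.1) says that, for every vector $(a_i)$,
$$\ell^{-d}\sum_im_i\rho_ia_i+\ell^{2-d}\sum_{i<j}c_{ij}(\rho_i-\rho_j)(a_i-a_j)=a_o. \tag{4.1}$$

**Step 1: integrability.** We use a level-set argument in the manner of [T]. Let $S_t=\{i:w_i>t\}$, let $\mathcal V(t)$ be the volume of the corresponding cells, and let $t_1=\max_{i\ne o}w_i$. Summing (2.1) over $S_t$ gives
$$\sum_{i\in S_t,\,j\notin S_t}c_{ij}(w_i-w_j)\le1.$$
For $t\ge t_0=\ell^{2-d}$ we have $\mathcal V(t)\le C\ell^2/t\le M^d/2$. So the isoperimetric inequality and Cauchy–Schwarz give
$$c\,\mathcal V(t)^{2-2/d}\le\sum_{i\in S_t,\,j\notin S_t}\frac{|F_{ij}|^2}{c_{ij}(w_i-w_j)}.$$
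Each pair appears for an interval of levels of length at most $w_i-w_j$. By Lemma 2.1(4),
$$\Phi(t):=\int_t^\infty\mathcal V^{2-2/d}\le C\sum_{i\in S_t}m_i^{1-1/d}. \tag{4.2}$$

For $t<t_1$ the right side is at most $C\mathcal V(t)$, so $-\Phi'\ge c\Phi^{2-2/d}$. Hence $\Phi(t)\le C(t-t_0)^{-d/(d-2)}$. Since $\frac t2\mathcal V(t)^{2-2/d}\le\Phi(t/2)$, we get $\mathcal V(t)\le Ct^{-d/(d-2)}$ for $4t_0\le t<t_1$.

In that range $\mathcal V\ge c$, so $t_1\le C$. Applying (4.2) at a constant level above $t_1$ gives $w_o\le Cm^{-1+1/d}$. Together with $\int\hat\Pi=1$, this shows that for $1\le r<d/(d-2)$,
$$\ell^{-d}\sum_{i\ne o}\rho_i^r\le C_r,\qquad(\ell^{-d}\rho_o^r)^{1/r}+\|\hat\Pi\|_{L^r}\le C_r\,m^{-1+1/d}. \tag{4.3}$$

**Step 2: tails.** We use a test function of the kind introduced in [BG]. For $n>d$ let
$$\theta=\frac1{2nd},\qquad s_i=1-(1+\rho_i)^{-\theta},\qquad\eta_i=\max(1,|z_i|)^n.$$
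If $\rho_i\ge\rho_j$, then $s_i-s_j\ge\theta(1+\rho_i)^{-1-\theta}(\rho_i-\rho_j)$. Also $\eta_i^2-\eta_j^2\ge-2\eta_j|\eta_i-\eta_j|$. Completing the square gives
$$(\rho_i-\rho_j)(\eta_i^2s_i-\eta_j^2s_j)\ge-\theta^{-1}s_i^2(1+\rho_i)^{1+\theta}(\eta_i-\eta_j)^2.$$
Take $a_i=\eta_i^2s_i$ in (4.1), and use $s_i(1+\rho_i)\le\rho_i$. Edges have length $o(\ell)$, and $\eta$ is constant near $o$. With $Z_i=\mathcal D_i(1+\rho_i)^\theta$ we obtain
$$\ell^{-d}\sum_im_i\eta_i^2\rho_is_i\le1+C\ell^{-d}\sum_{i\ne o}Z_i\,\eta_i^{2-2/n}\rho_is_i.$$

Now $CZ\eta^{2-2/n}\le\frac12\eta^2+C'Z^{2n}\eta^{-2}$, and the first term is absorbed on the left. For the second, Young's inequality gives $Z^{2n}\rho\le\mathcal D^{C}+(1+\rho)^{1+2/d}$. By (3.5) and (4.3), the left side therefore has bounded expectation, uniformly in $m$.

Since $\eta^{1/2}\rho\le\eta^{-1}+C\eta^2\rho s$, it follows that $\mathbb E\int(1+|z|)^{n/2}\hat\Pi\le C_n$ for every $n>d$. The asserted bound follows from Jensen's inequality when $d\ge4$. When $d=3$ it follows from Hölder's inequality and (4.3) with $r=5/2$.

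**Step 3: the limit equation.** Fix $m$, put $G=\ell\rho$, and define the current
$$J=\frac12\sum_{i,j}c_{ij}(G_i-G_j)(x_i-x_j)\,\delta_{x_i}.$$
Taking $a_i=1-(1+\rho_i)^{-1/d}$ in (4.1) gives $\ell^{-d}\sum_i\mathcal E_i\le C$, where
$$\mathcal E_i=(1+\rho_i)^{-1-1/d}\sum_{j:\,\rho_j\le\rho_i}c_{ij}(G_i-G_j)^2.$$
By Cauchy–Schwarz and Lemma 2.1(4),
$$\Gamma_i:=\sum_{j:\,\rho_j\le\rho_i}\big(c_{ij}|x_i-x_j|+|F_{ij}|\big)(G_i-G_j)\le C\big(\mathcal E_i\,\mathcal D_i\,(1+\rho_i)^{1+1/d}\big)^{1/2}.$$
For some $r>1$ we thus have $\Gamma_i^r\le C(\mathcal E_i+\mathcal D_i^C+(1+\rho_i)^{1+2/d})$. So $\ell^{-d}\sum_{|z_i|\le2T}\Gamma_i^r$ has bounded expectation.

The quantity $(|J|+|\nabla G|)(B(Y,t))$ is at most the sum of $\Gamma_i$ over the cells meeting $B(Y,t)$ and their neighbors. By Hölder's inequality and Proposition 3.1(3), it is uniformly integrable for each fixed $t$. In particular $\hat\rho=\rho(\ell\,\cdot)$ has locally bounded expected variation, so it is tight in $L^1_{\rm loc}$.

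By the Poincaré inequality in $BV$, the function $G$ seen from $Y$ is tight modulo constants. Along a subsequence, $(G,\rho(Y))$ converges jointly with the diagram to a field $G_\infty$ and a translation-invariant variable $\rho_\infty$. This field is harmonic, because $\sum_jc_{ij}(G_i-G_j)=-\rho_i/\ell$ for $i\ne o$. By Fatou's lemma, $(1+\rho_\infty)^{-1}G_\infty$ has finite energy.

Lemma 4.2 shows that the limit of $J-\kappa_\varrho\nabla G$ has spatial density zero. Let $\varsigma_t$ be a smooth mollifier at scale $t$. Uniform integrability and the mean ergodic theorem give
$$\lim_{t\to\infty}\ \lim_{M\to\infty}\mathbb E\,1_{\mathcal G}\big|\varsigma_t*(J-\kappa_\varrho\nabla G)(Y)\big|=0.$$

Take $a_i=\zeta(z_i)$ in (4.1), with $\zeta\in C_c^\infty(B_T)$. By Taylor's formula, the second sum is $\ell^{-d}\int\nabla\zeta(x/\ell)\cdot dJ+o_{\mathbb P}(1)$. Convolving $\nabla\zeta(\cdot/\ell)$ with $\varsigma_t$ changes it by $O(t/\ell)$, so the last display lets us replace $J$ by $\kappa_\varrho\nabla G$. Since $T$ is arbitrary, every limit in law of $\hat\rho$ is an integrable solution of
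$$\varrho\hat\rho-\operatorname{div}(\kappa_\varrho\nabla\hat\rho)=\delta_0.$$
Taking Fourier transforms gives $\varrho\hat\rho=k$. Hence $\hat\Pi\to k$ in probability in $L^1_{\rm loc}$. Steps 1 and 2 upgrade this to the stated convergence. ∎

## 5. Computing the fluctuations and the bias

Place $x_0$ at the origin. It suffices to argue along subsequences on which $f(0)$ converges. For a function $F$ on $\mathbb T$, let
$$\|F\|=\|F(\ell\,\cdot)\|_{L^2(B)}\quad(d=3),\qquad\|F\|=\Big|\int\varphi(z)F(\ell z)\,dz\Big|\quad(d\ge4).$$
We may assume that $\varphi\ge0$. In both cases this is a Hilbert seminorm, monotone on nonnegative functions.

Let $\Pi^y$ be the function $\Pi_o$ for the atom at $y$ in $\mathcal P+\delta_y$, and put
$$\mathcal K(y)=\ell^d\Big(\mathbb E\|D_yq-k_\ell(\cdot-y)\|^2+\mathbb E\|\Pi^y-k_\ell(\cdot-y)\|^2\Big)^{1/2}.$$
We have $D_yq=\int_0^1\partial_mq\,dm$, and $m^{-1+1/d}$ is integrable. Apply Proposition 4.3 with base point $y$, and use (2.4) on $\mathcal G^c$. This gives
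$$\mathcal K(y)\le C_n(1+|y|/\ell)^{-n},\qquad\mathcal K(\ell z)\to0\ \text{ for each }z. \tag{5.1}$$
The Poincaré inequality now yields
$$\mathbb E\|q-\mathbb Eq-k_\ell*(\mathcal P-f)\|^2\le\ell^{-2d}\int\mathcal K^2f=o(\ell^{-d}). \tag{5.2}$$

To find the mean we differentiate along paths of models.

**Lemma 5.1.** *For $0\le t\le1$, let $f_t=fe^{ta}$, $U_t=U+tb/\tau$ and $\tau_t=(1+t\alpha')\tau$ be admissible with uniform constants, and let $k^t$ be the corresponding kernels. Suppose that*
$$a(0)=b(0)=0,\qquad|\nabla a|+|\nabla b|\le C\alpha/M,\qquad 1/M\le\alpha\le1,\qquad\alpha'\to0.$$
*Then $\frac d{dt}\mathbb E(q_t-f_t)=\mathcal X_t+\mathcal Y_t$, where:*

1. *$\|\mathcal X_t\|\le C\alpha h$, and $\|\mathcal X_t-f(0)(k^t_\ell*b-b)\|=o(\alpha h)$ for each $t$.*
2. *$\|\mathcal Y_t\|\le C|\alpha'|\Big(M^{-1}+\sup_x\big(\ell^{-d}\,\mathbb E\int_{B(x,\ell)}|q_t-f_t|^2\big)^{1/2}\Big)$.*

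*Proof.* In (2.2) we have
$$\gamma=a-(1+t\alpha')b+\frac{\alpha'}{1+t\alpha'}\log\frac{q_t}{f_t}.$$
Let $\gamma_y$ be the integral of $\gamma q_t$ over the cell of $y$ in $\mathcal P+\delta_y$. The perturbation and Mecke formulas give
$$\frac d{dt}\mathbb Eq_t=\int af_t\,\mathbb ED_yq_t\,dy+\mathbb E[\gamma q_t]-\int\mathbb E[\gamma_y\Pi^y]f_t\,dy.$$
All integrands are bounded by polynomials in $M$ and $\mathcal P(\mathbb T)$. This justifies the differentiation and makes $\mathcal G^c$ negligible.

Let $\mathcal Y_t$ be the contribution of the logarithmic term of $\gamma$. For this term, Jensen's inequality and the Mecke formula give
$$\int_{B(x,\ell/2)}\mathbb E\gamma_y^2\,f_t\,dy\le C\alpha'^2\Big(\mathbb E\int_{B(x,\ell)}|q_t-f_t|^2+M^{-2}\Big).$$
Cauchy–Schwarz and (5.1) prove (2).

The remaining part of $\gamma$ is deterministic and satisfies $|\gamma(y)|\le C\alpha h|y|/\ell$. The same bound holds for $a$. On $\mathcal G$ we have $\gamma_y=\gamma(y)+o(\alpha h)$, because cells have diameter $o(\ell)$. Also $\mathbb Eq_t=f(0)+o(1)$ at distance $O(\ell)$ from the origin. By (5.1), the remaining terms have norm $O(\alpha h)$, and up to $o(\alpha h)$ they add up to
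$$f(0)\big[k^t_\ell*a+(a-b)-k^t_\ell*(a-b)\big].$$
Subtracting $\partial_tf_t=af_t$ proves (1). ∎

**Proof of Theorem 1.1.** Start from the constant data $f(0)$ and $U(0)$. For these data $\mathbb Eq=f(0)$, by translation invariance and the identity $\int q=\mathcal P(\mathbb T)$. Join them to the actual data by Lemma 5.1, with
$$a=\log(f/f(0)),\qquad b=g-g(0),\qquad\alpha=1,\qquad\alpha'=0.$$

If $\xi_0=0$, then $k^t=k$ for all $t$. If $\xi_0\ne0$, then $v$ is bounded, so $\nabla g$ is constant up to $o(1/M)$ at distance $o(M)$ from the origin. Since the kernels are even, $k^t_\ell*g-g$ then has norm $o(h)$ for every $t$. In both cases dominated convergence gives
$$\|\mathbb Eq-f-f(0)(k_\ell*g-g)\|=o(h). \tag{5.3}$$
Equations (5.2) and (5.3) are the theorem for Poisson samples.

Now let $\nu$ be the sample of exactly $N$ points, and put $\eta=N^{-1/2}\log N$. Take nested Poisson processes $\mathcal P^\pm$ of intensities $(1\pm\eta)f$ such that $\mathcal P^-\le\nu\le\mathcal P^+$, outside an event of probability $O(N^{-n})$ for every $n$. Outside that event $q^-\le q\le q^+$.

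The perturbation formula and (5.1) give $\|\mathbb Eq^+-\mathbb Eq^-\|=O(\eta)$. Also
$$\mathbb E\|k_\ell*(\mathcal P^+-\mathcal P^-)\|^2=O(\eta^2+\eta\ell^{-d}).$$
Since $\eta=o(\ell^{-d/2})$, equation (5.2) gives $\mathbb E\|q^+-q^-\|^2=o(\ell^{-d})$. So replacing $\mathcal P^-$ by $\nu$ changes both the estimator and the kernel sum by $o(\ell^{-d/2})$ in mean square. It changes their means by $O(\eta)=o(h)$. ∎

**Proof of Theorem 1.2.** By the last paragraph we may work with Poisson samples. The main point is to improve (5.3) to
$$\|\mathfrak b\|=o(\ell^{-3/2}),\qquad\text{where }\mathfrak b=\mathbb Eq/f-1. \tag{5.4}$$
We show that $\mathfrak b$ varies slowly and has small averages.

Fix $T\ge1$ and put $\alpha=T\ell^{-1/2}$. Since $h=\ell/M\le C/\ell$, we have $\alpha h\le CT\ell^{-3/2}$. For $|x|\le\alpha M$ let $\theta=\theta(x)=(f(0)/f(x))^{1/3}$, so that $\theta=1+O(\alpha)$. We claim that, uniformly in such $x$,
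$$\|\mathfrak b-\mathfrak b(x+\theta\,\cdot)\|=o(\ell^{-3/2}). \tag{5.5}$$
It suffices to prove this along an arbitrary sequence of points $x$.

By scaling, $\mathfrak b(x+\theta\,\cdot)$ is the relative bias of the model on the torus of side $M/\theta$ with data
$$\tilde f=\theta^3f(x+\theta\,\cdot),\qquad\tilde U=U(0)+\theta^{-1}\big(U(x+\theta\,\cdot)-U(x)\big),\qquad\tilde\tau=\theta\tau.$$
Let $\zeta$ be a smooth cutoff at scale $M$, equal to one on $B_{M/8}$ and supported in $B_{M/4}$. Apply Lemma 5.1 with
$$a=\zeta\log(\tilde f/f),\qquad b=\zeta\tau(\tilde U-U),\qquad\alpha'=\theta-1.$$
Its hypotheses hold because the original densities are $C^2$.

For $|y|=o(M)$, the gradient $\nabla b(y)=\nabla g(x+\theta y)-\nabla g(y)$ is constant up to $o(\alpha/M)$. Hence $\|k^t_\ell*b-b\|=o(\alpha h)$. Equations (5.2) and (5.3), applied to the models on the path, show that the supremum in Lemma 5.1(2) is $o(1/\ell)$. The biases at the two ends of the path therefore differ by $o(\ell^{-3/2})$.

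It remains to compare the model at $t=1$ with the dilated model. They have the same data on $B_{M/8}$, and we couple their Poisson processes to agree there. Denote their solutions by $q_1,\tilde q$, and let $w=u_1-\tilde u$. We work on both good events. Put
$$r=\ell^{1/10},\qquad\eta(y)=\big(e^{-|y|\log^2M/M}-M^{-20}\big)_+,\qquad I(t)=\int\eta\,(w-t)_+.$$
We have $(\mathbf j_1-\tilde{\mathbf j})\cdot\nabla w\ge0$, and $\sigma_1+\tilde\sigma$ has average at most $Cr$ on cubes of side $r$. Lemma 2.1(3) gives, for $t>0$,
$$c\tau t\,I(t)\le\int\eta(w-t)_+(q_1-\tilde q)\le\int(w-t)_+|\nabla\eta|(\sigma_1+\tilde\sigma)\le\frac{Cr\log^2M}M\big(I(t-Cr)+M^{-15}\big).$$
Since $\tau M\ge c$, it follows that $I(t)\le\frac12I(t-Cr)+M^{-15}$ for $t\ge r^2$. Iteration gives $I(2r^2)\le3M^{-15}$. As $w$ is 2-Lipschitz, $w\le2r^2+1$ on $\ell B$. The same holds for $-w$. Thus $|q_1-\tilde q|\le Cr^2/\ell^2=o(\ell^{-3/2})$ on $\ell B$, which proves (5.5).

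Let $\varsigma$ be a smooth probability density at scale $\alpha M$, supported in $B_{\alpha M}$. For $y\in\ell B$, the map $x\mapsto x+\theta(x)y$ has derivative within $O(\ell/M)$ of the identity and second derivative $O(\ell/M^2)$. Changing variables and using $\mathbb E\mathcal P=f$ gives
$$\int\varsigma(x)\,\mathfrak b(x+\theta(x)y)\,dx=\mathbb E\int\psi_y\,(q-f)=-\mathbb E\int\mathbf j\cdot\nabla\psi_y.$$
Here $\psi_y$ has gradient $O((\alpha M)^{-4})$ and is supported in a ball of radius $O(\alpha M)$. By (3.5), the right side is at most $C/(\alpha M)\le C\ell^{-3/2}/T$ in absolute value. With (5.5), this gives $\limsup\ell^{3/2}\|\mathfrak b\|\le C/T$. Letting $T\to\infty$ proves (5.4).

By (5.2) and (5.4), the field $\ell^{3/2}(q-f)(\ell\,\cdot)$ is within $o(1)$ in mean square of
$$\ell^{3/2}\big(k_\ell*(\mathcal P-f)\big)(\ell\,\cdot).$$
This is a centered compound Poisson element of $L^2(B)$, with jumps of norm $O(\ell^{-3/2})$. Its covariance operator converges in trace norm to the operator with kernel $f(0)(k*k)(z-z')$. It is therefore tight, and by Lindeberg's theorem it converges to the Gaussian element with this covariance.

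In three dimensions, with $\Sigma=f(0)^{-1/3}\kappa(\xi_0)$,
$$(k*k)(z)=\frac{e^{-|\Sigma^{-1/2}z|}}{8\pi\sqrt{\det\Sigma}}.$$
This proves (1). It also shows that $\ell^3\,\mathbb E\|q-f\|^2\to|B|f(0)(k*k)(0)$. These quantities are bounded uniformly in the base point, so integration over $x_0$ proves (2). ∎

## 6. Applications and limitations

We return to the original scale.

### 6.1. Choosing a point on the curve

Let $d=3$ and $v\to\infty$. Theorem 1.1 translates the multiplier into the local bandwidth
$$\sqrt{\kappa_0/v}\;(Nf(x))^{-1/6}.$$
The choice $v=N^{1/15}$ gives $h=N^{-1/5}$. Every sequence of densities with $L$-Lipschitz logarithms then satisfies (A). So $\mathbb E\|q_v-f\|_2^2=O(N^{-2/5})$ uniformly over this class, which is the classical minimax order.

In the setting of Theorem 1.2 with $v_\infty=\infty$, consider the intervals
$$q_v(x)\pm t\,\Big(\frac{q_v(x)^{3/2}}{8\pi\kappa_0^{3/2}Nh^3}\Big)^{1/2}.$$
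The expected volume of the set of $x$ where they contain $f(x)$ tends to $\mathbb P(|\mathcal N(0,1)|\le t)$. To see this, evaluate the field of Theorem 1.2(1) at an independent uniform point of $B$ and integrate over $x_0$.

### 6.2. What survives of the prior

In [VV] the prior is proposed as a way to correct biased data. Theorem 1.1 measures this effect. When $v\to\infty$, replacing $p$ by $pe^{\psi}$, with $\psi$ Lipschitz, changes the main part of (1.1) by
$$f(x_0)\,(\psi-k_h*\psi).$$
The prior thus supplies detail at scales up to $h$, and the data determine the coarser scales. If $\psi$ is $C^1$, the change is $o(h)$. Correcting a large-scale bias in the data requires a multiplier outside the range of (A).

### 6.3. What is not covered

The results concern the torus, deterministic multipliers and slopes $|\xi|<1$. The Gaussian limit holds in $L^2$ on windows of size $h$; we do not prove it at a single fixed point. For $d\ge4$ the kernel is not square integrable, and we treat only local averages. The matrix $\kappa$ is given by a variational formula, and we know no closed form for it. The proofs use $d\ge3$ in Lemma 2.1(4) and throughout Sections 3 and 4, so they do not apply to the planar examples of [VV].
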